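# Implicit Regularization Estimates for Deep Networks Without Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *A Mechanism of Implicit Regularization in Deep Learning* concerns a wide ReLU network trained by stochastic gradient descent (SGD). It bounds the distance between each unit and its tangent line on the segment joining two training points. We give a short proof by bounding the slope of the unit and integrating. The proof uses three textbook probability inequalities, and needs neither an analysis of breakpoints nor a convergence theorem for SGD. For a fixed training problem and large width $m$, it gives the original inequalities with constant $5$. For layers $l\ge2$, it improves the factor $\log^l m$ to $O(\log m\log\log m)$. A four-point example shows that the original output estimate cannot have a data-independent constant at polynomial width.

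## 1 Introduction

A heavily over-parameterized network could oscillate wildly between its training points. The paper of Anonymous, cited below as [MIR], limits this behavior for deep ReLU networks trained by SGD. Its main result, Theorem 2, says that on a segment with direction $v$ between two training inputs, each unit in layer $l$ stays within $O(\log^l m/\sqrt m)\|v\|$ of its tangent line throughout training.

The argument in [MIR] introduces an auxiliary network, lists its breakpoints, and treats the jumps of its derivative as a Gaussian random walk with three correction terms. An induction on depth then returns to the true network. However, at initialization the slope of a unit is itself only of order $\|v\|/\sqrt m$. This suggests a question.

**Question 1.** *Does the theorem follow from a bound on the slope at a single point?*

Such a bound must survive training. For this purpose [MIR] imports the convergence and stability theory of Allen-Zhu et al. (2019). It also applies Hoeffding's inequality to initial weights whose coefficients, after training, depend on those same weights (its equations (17), (57), (59) and (68)). That dependence is not addressed there.

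**Question 2.** *Can the effect of training be controlled directly, without assuming independence or proving convergence?*

We answer both questions affirmatively.

**Difference from random walk analysis.** We hold the input fixed and compare the trained network with the initial one. Concentration inequalities are applied only to the initial network. The analysis of training is deterministic, and its core is an inequality of the form $Y\le Y/2+\text{(small term)}$.

**Our contributions.**

- We prove Theorem 2 of [MIR] for all layers, outputs, pairs of training points and iterations, with the same failure probability $e^{-\Omega(\log^2m)}$.
- We make the dependence on training explicit through one number, $K=1+\eta mT$. The bound holds for every sequence of mini-batches and needs no separation of the data.
- We show that some dependence on the training problem is unavoidable. Thus we read the $O(\cdot)$ of [MIR] as $m\to\infty$ for a fixed problem. Read uniformly over datasets at polynomial width, the theorem is false (Section 4).

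## 2 Preliminaries and Notation

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. Put
$$\sigma=\frac{\log m}{\sqrt m}.$$
From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the depth $L$, and $m$ is large in terms of $L$. For vectors and matrices, $O(\cdot)$ refers to the norm. "With high probability" (w.h.p.) means with probability at least $1-e^{-\Omega(\log^2m)}$. Polynomially many such events in $m$ hold simultaneously w.h.p.

**Network structure.** With $\phi(a)=\max(a,0)$ applied coordinatewise, let
$$g^0(x)=Ax,\qquad h^l=\phi(g^l),\qquad g^l=W^lh^{l-1}\ \ (l\in[L]),\qquad f=Bh^L.$$
Here $A\in\mathbb R^{m\times d}$, $W^l\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{c\times m}$. Initially all entries are independent centered Gaussians, with variance $2/m$ in $A$ and $W^l$, and $2/c$ in $B$. We treat the output as one more layer by setting
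$$W^0=A,\qquad W^{L+1}=\sqrt{c/m}\,B,\qquad g^{L+1}=W^{L+1}h^L=\sqrt{c/m}\,f.$$
Every entry of every $W^l$ now has variance $2/m$. The *gates* of layer $l$ form the diagonal matrix $G^l(x)$ with entries $\mathbf 1\{g_i^l(x)\ge0\}$, so $h^l=G^lg^l$.

**Dataset and loss function.** Fix training pairs $(x^{(p)},y^{(p)})$, $p\in[n]$. As in [MIR], each input is a unit vector with last coordinate $1/\sqrt2$. The loss on a set of pairs is the average of $\frac12\|f(x)-y\|^2$.

**Stochastic gradient descent.** The matrices $W^1,\dots,W^L$ take $T$ gradient steps of size $\eta$ on mini-batch losses, with $\phi'(0)=1$. The matrices $A$ and $B$ stay fixed. Plain symbols refer to initialization, and hats, as in $\hat W^l,\hat g^l,\hat G^l$, refer to the iteration under discussion. The setting of [MIR] is that of the following result.

**Theorem 1** (Allen-Zhu et al., 2019; as quoted in [MIR], with output dimension $c$). *Suppose the labels are bounded and the inputs are at least $\delta$ apart, with $\delta$ small in terms of $L$. Let $\varepsilon\in(0,1]$, use random mini-batches of size $b$, and take $m\ge\widetilde\Omega(\mathrm{poly}(n,L,\delta^{-1})c/b)$ and*
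$$\eta=\Theta\Big(\frac{b\delta c}{\mathrm{poly}(n,L)\,m\log^2m}\Big),\qquad T=\Theta\Big(\frac{\mathrm{poly}(n,L)\log^2m}{b\delta^2}\log\frac{n\log m}{\varepsilon}\Big).\tag{1}$$
*Then w.h.p. the training loss after $T$ steps is at most $\varepsilon$.*

Our proof takes only the schedule (1) from this theorem. Its conclusion is used only for the counterexample in Section 4.

**Probability tools.** We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** The average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $a$ with probability at most $2e^{-2ma^2}$.
- **(F2)** If $z$ is Gaussian with covariance at most $\kappa I$ and $F$ is $1$-Lipschitz, then $\mathbb P(|F(z)-\mathbb EF(z)|>a)\le2e^{-a^2/(2\kappa)}$.
- **(F3)** An $N_1\times N_2$ standard Gaussian matrix has expected norm at most $\sqrt{N_1}+\sqrt{N_2}$.

## 3 Slope Analysis

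**Definition 3.1** (Slope and tangent line). For a direction $v$, the slope of layer $l$ at $x$ is
$$u^l(x)=W^lG^{l-1}(x)W^{l-1}\cdots G^0(x)W^0v.$$
For two training inputs, put $v=x^{(q)}-x^{(p)}$ and $x(s)=x^{(p)}+sv$. The tangent lines of the trained network are
$$\tilde g^l(s)=\hat g^l(x(0))+s\,\hat u^l(x(0)),\qquad \tilde f=\sqrt{m/c}\,\tilde g^{L+1}.$$
These agree with equations (4) and (26) of [MIR].

**Theorem 2** (A priori estimates). *Put $K=1+\eta mT$ and assume*
$$n,c,d\le m,\qquad \max_p\|y^{(p)}\|\le\log m,\qquad \eta m\le\frac c{\log m},\qquad K\le m^{1/7}.\tag{2}$$
*W.h.p., for all sequences of mini-batches, all iterations $0\le t\le T$, and all $p\ne q$, $l\in[L]$, $i\in[m]$ and $j\in[c]$,*
$$\sup_{0\le s\le1}|\hat g_i^l(x(s))-\tilde g_i^l(s)|\le M_l\,\frac{\log m}{\sqrt m}\,\|v\|,\tag{3}$$
$$\sup_{0\le s\le1}|\hat f_j(x(s))-\tilde f_j(s)|\le M_{L+1}\,\frac{\log m}{\sqrt c}\,\|v\|,\tag{4}$$
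*where $M_1=5$ and $M_l=O(K)$ for $l\ge2$.*

**Recovering the statement of [MIR].** Fix the dataset, $L$, $b$ and $\varepsilon$, and use the schedule (1). Then $\eta m$ has order $\log^{-2}m$ and $K$ has order $\log\log m$. For large $m$, condition (2) therefore holds and $M_l\le5\log^{l-1}m$ for every $l$. The right sides of (3) and (4) are then at most
$$5\,\frac{\log^lm}{\sqrt m}\|v\|\qquad\text{and}\qquad5\,\frac{\log^{L+1}m}{\sqrt c}\|v\|.$$
These are inequalities (5) and (6) of [MIR].

At fixed depth and with bounded labels, (2) already holds at widths polynomial in $n,c,d,\delta^{-1}$ and $\log(1/\varepsilon)$. The explicit bounds (3) and (4) apply at those widths too.

### 3.1 Intuition Behind the Slope Bound

The theorem rests on an estimate at one input.

**Lemma 3** (Slope at a point). *Assume (2). Fix a unit vector $v$ and a point $x_*$ with $\frac12\le\|x_*\|\le1$. W.h.p., for all sequences of mini-batches and all $t\le T$, every $\hat W^l$ has norm at most $4$, and*
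$$\|\hat u^1(x_*)\|_\infty\le2\sigma,\qquad\|\hat u^l(x_*)\|_\infty=O(K\sigma)\quad(2\le l\le L+1).$$

At initialization this is a Gaussian tail bound. The issue is the gates that training changes. Appendix A gives the full proof, which has three steps at a scale $\theta$ of order $K\sigma$.

**Step 1.** Let $Y$ be the largest norm that certain initial Gaussian vectors have on the changed gates. SGD moves the pre-activations essentially along these vectors, so their movement on the changed gates is controlled by $Y$. Conversely, a gate changes only if its pre-activation moves across zero, and Gaussian vectors have little mass on units near zero. Combining the two gives $Y=O(\sqrt\theta)$ while the training path is short.

**Step 2.** The network is then nearly linear in its weights, and expanding a square shows that the path stays short.

**Step 3.** Changed gates affect a slope through inner products of two vectors of norm $O(\sqrt\theta)$. By Cauchy–Schwarz, their effect is $O(\theta)$.

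### 3.2 Proof of Theorem 2

Fix $p\ne q$ with $v\neq0$; the case $v=0$ is trivial. Every point of the segment has norm between $1/\sqrt2$ and $1$. Call $s\in[0,1]$ *bad* if the conclusion of Lemma 3 fails at $x(s)$ in direction $v/\|v\|$.

Each $s$ is bad with probability at most $e^{-\Omega(\log^2m)}$. By Fubini's theorem and Markov's inequality, w.h.p. the bad set has length at most $1/m$. Also w.h.p. $s=0$ is not bad. In that case all weight matrices have norm at most $4$, so $\|\hat u^l(x(s))\|=O(\|v\|)$ even for bad $s$.

The function $\hat g^l(x(s))$ is continuous and piecewise affine, with derivative $\hat u^l(x(s))$ outside a finite set. Hence
$$|\hat g_i^l(x(s))-\tilde g_i^l(s)|\le|\hat u_i^l(x(0))|+\int_0^1|\hat u_i^l(x(s'))|\,ds'.$$
The right side is at most $(4\sigma+O(1/m))\|v\|\le5\sigma\|v\|$ for $l=1$, and is $O(K\sigma)\|v\|$ for $2\le l\le L+1$. This gives (3). Multiplying the case $l=L+1$ by $\sqrt{m/c}$ gives (4). A union bound over $p,q$ finishes the proof. ∎

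## 4 Uniformity and Generalization

The following version of the classical XOR obstruction shows why the constants need care.

**Proposition 4.** *Suppose the segments $[x^{(1)},x^{(3)}]$ and $[x^{(2)},x^{(4)}]$ meet. Label the endpoints of the first by $e_1=(1,0,\dots,0)$ and those of the second by $-e_1$. If a function $f$ has loss at most $1/32$ on these four pairs, then on one of the segments $f_1$ is at uniform distance at least $1/4$ from every affine function.*

*Proof.* Each residual has norm at most $1/2$. Suppose that on each segment $f_1$ is within $a<1/4$ of an affine function. Then $f_1\ge\frac12-2a>0$ on the first segment and $f_1\le-\frac12+2a<0$ on the second. This is impossible where they meet. ∎

Take four consecutive points at spacing $\delta$ on the circle $\{x\in\mathbb R^3:\|x\|=1,\ x_3=1/\sqrt2\}$. The two segments cross and have length at most $2\delta$. If a network fits these points as above and obeys an output bound $C\|v\|\log^{L+1}m/\sqrt c$, then
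$$C\ge\frac{\sqrt c}{8\delta\log^{L+1}m}.\tag{5}$$
By Theorem 1, SGD fits them with $c=1$ and $m$ polynomial in $1/\delta$. The right side of (5) then tends to infinity as $\delta\to0$. So no proof can give both a data-independent constant and polynomial width in the output estimate. Theorem 2 gives each separately. We do not determine whether $K$ can be removed for the hidden layers $2\le l\le L$ at polynomial width.

The right side of (5) also diverges when $\delta$ is fixed and $c$ has order $m^{1/3}$. The generalization bound in [MIR] (its Theorem 4) is deduced by using the output estimate in that regime, with a constant independent of $c$. That deduction is therefore unavailable, and we make no claim about the generalization bound itself.

## 5 Related Work

The statement proved here is due to [MIR], and we know of no other argument for it. Kubo et al. (2019) model slopes between samples by random walk bridges. For untrained deep networks, Dirksen et al. (2025) give sharp Lipschitz bounds. For two-layer networks on equally spaced one-dimensional data, Lai et al. (2023) obtain approximate linear interpolation through the neural tangent kernel.

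Controlling changed gates by Gaussian anti-concentration goes back to Li and Liang (2018) and Du et al. (2019). For arbitrary weight perturbations of norm $\omega$ in deep networks, Allen-Zhu et al. (2019) obtain a relative gradient error of order $\omega^{1/3}$, up to logarithms. Our Step 1 obtains the exponent $1/2$, which Step 3 needs, by using the form of the SGD updates.

Two other ingredients are borrowed. Step 2 is the squared-distance argument of online optimization, applied to wide ReLU networks by Cao and Gu (2019) and Ji and Telgarsky (2020). The soft-thresholding computation in Lemma 5 is familiar from compressed sensing (Stojnic, 2009; Chandrasekaran et al., 2012).

## 6 Conclusion

The a priori estimates of [MIR] follow by integrating a pointwise bound on slopes. This removes the auxiliary network, the random walk and the convergence theory from the proof, along with the loss of one logarithm per layer. It also shows what the estimates express: the trained network has a controlled Lipschitz constant, on average, along segments between its data points.

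## References

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019. arXiv:1811.03962.

Anonymous [MIR]. A mechanism of implicit regularization in deep learning. Manuscript under double-blind review.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019. arXiv:1905.13210.

V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics* 12, 2012.

S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.

S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

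Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020. arXiv:1909.12292.

M. Kubo, R. Banno, H. Manabe, M. Minoji. Implicit regularization in over-parameterized neural networks. arXiv:1903.01997, 2019.

J. Lai, M. Xu, R. Chen, Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. arXiv:2302.05933, 2023.

Y. Li, Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. *NeurIPS*, 2018.

M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

Let $\mathcal X$ consist of the training inputs and $x_*$. We omit the argument $x\in\mathcal X$ when it is clear. For $1\le k<l\le L+1$, define
$$J^{l,k}=W^lG^{l-1}\cdots G^{k+1}W^{k+1},\qquad Q^{l,k}=J^{l,k}G^k,$$
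and let $Q^{l,l}=I$ for every $l$. Put $\theta=C_*K\sigma$, where $C_*=C_*(L)\ge1$ is chosen in Step 2. The implied constants in Lemma 5 and Steps 1 and 2 do not depend on $C_*$. By (2), $\sigma\le\theta\le m^{-1/3}$ for large $m$.

### A.1 The Initial Network

W.h.p., for all $x\in\mathcal X$ and all layers,
$$\|W^l\|\le3,\qquad\|h^l\|=\Omega(1),\qquad\text{all entries of }g^l,\ u^l,\ J^{l,k}\text{ lie in }[-\sigma,\sigma].\tag{6}$$
The first bound follows from (F2) and (F3). For the others, condition on $W^0,\dots,W^{l-1}$ and write $h^{-1}=x$. For $l\le L$, the coordinates of $g^l$ independently exceed $\|h^{l-1}\|/\sqrt m$ with probability greater than $1/5$. By (F1), w.h.p. at least $m/9$ do, so $\|h^l\|\ge\|h^{l-1}\|/3$. Each entry in the last claim is conditionally a centered Gaussian of variance $O(1/m)$, so (F2) applies.

For $x\in\mathcal X$ and $k\in[L]$, the *test vectors at $(x,k)$* are:

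- **(a)** the rows of $J^{l,k}(x)$, for $k<l\le L+1$;
- **(b)** the vectors $Q^{k,j}(x)\beta$, where $j\in[k]$ and $\beta$ is a row of $Q^{L+1,j}(x')$ for some $x'\in\mathcal X$;
- **(c)** the vector $u^k-\alpha g^k$, where $\alpha h^{k-1}$ is the orthogonal projection of $G^{k-1}u^{k-1}$ onto $h^{k-1}$.

Rows are regarded as column vectors. There are polynomially many test vectors, and (6) gives $|\alpha|=O(1)$.

**Lemma 5.** *W.h.p., every test vector $z$ at every $(x,k)$ satisfies*
$$\|Dz\|\le\theta^{-1}\|Dg^k(x)\|+O(\sqrt\theta)$$
*for all diagonal matrices $D$ with entries in $\{0,\pm1\}$.*

*Proof.* Write $g=g^k(x)$, and let $F(z)$ be the norm of the vector with coordinates $(|z_i|-|g_i|/\theta)_+$. Then $\|Dz\|\le\|Dg\|/\theta+F(z)$, so it suffices to show $F(z)=O(\sqrt\theta)$.

Condition on $W^0,\dots,W^{l-1}$ in case (a), on $W^0,\dots,W^L$ in case (b), and on $W^0,\dots,W^{k-1},g$ in case (c). In each case $g$ is fixed and $z$ is a centered Gaussian. In case (c) this holds because $z$ is $W^k$ applied to a vector orthogonal to $h^{k-1}$. By (6), w.h.p. the conditional covariance is at most $\kappa I$, where $\kappa=C/m$ and $C=C(L)$.

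A centered Gaussian $\xi$ of variance at most $\kappa$ satisfies $\mathbb E(|\xi|-a)_+^2\le\kappa e^{-a^2/(2\kappa)}$ for $a\ge0$. To see this, substitute $|\xi|=a+y$ in the integral and use $(a+y)^2\ge a^2+y^2$. Since $F$ is $1$-Lipschitz, (F2) and Jensen's inequality give, w.h.p.,
$$F(z)\le\sigma+\Big(\frac Cm\sum_{i=1}^m e^{-g_i^2/(2\kappa\theta^2)}\Big)^{1/2}.$$

Now condition only on $W^0,\dots,W^{k-1}$. When $\|h^{k-1}\|=\Omega(1)$, the $g_i$ are independent with density $O(\sqrt m)$. Each summand therefore lies in $[0,1]$ and has mean $O(\sqrt m\,\theta\sqrt\kappa)=O(\theta)$. By (F1), w.h.p. their average is at most $O(\theta)+\sigma$. Since $\sigma\le\theta\le1$, the claim follows. ∎

### A.2 Proof of Lemma 3

Fix an initialization satisfying (6) and Lemma 5, and any sequence of mini-batches. The rest of the proof is deterministic.

Put $\Delta^k=\hat W^k-W^k$ and $D^k=\hat G^k-G^k$. Thus $\Delta^0$, $\Delta^{L+1}$ and $D^0$ vanish. Replacing the factors of $u^l$ one at a time, starting from either end, gives
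$$\hat u^l-u^l=\sum_{k=1}^{l}Q^{l,k}\Delta^k\hat G^{k-1}\hat u^{k-1}+\sum_{k=1}^{l-1}J^{l,k}D^k\hat u^k,\tag{7}$$
$$\hat u^l-u^l=\sum_{k=1}^{l}\hat Q^{l,k}\Delta^kG^{k-1}u^{k-1}+\sum_{k=1}^{l-1}\hat J^{l,k}D^ku^k.\tag{8}$$
Both identities also hold with $g$ in place of $u$, since $g^l(x)$ is the slope in direction $x$.

Let $\bar\eta=\eta m/c$. For a training pair $(x,y)$, let $r=\hat g^{L+1}(x)-\sqrt{c/m}\,y$. Write $\operatorname{avg}_t$ for the mini-batch average at iteration $t$. The SGD update is
$$\Delta^k\leftarrow\Delta^k-\bar\eta\operatorname{avg}_t\big[(\hat Q^{L+1,k})^\top r\,(\hat h^{k-1})^\top\big],\qquad k\in[L].\tag{9}$$
We measure the length of the training path by
$$\rho_t=\bar\eta\sum_{t'<t}\operatorname{avg}_{t'}\|r\|_1.$$

**Step 1: changed gates carry little mass.** Suppose $\rho:=\rho_t\le\gamma\theta$, where $\gamma=\gamma(L)\le1$ is fixed below. All estimates in this step hold at every iteration up to $t$.

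Induction on the iterations in (9) gives $\|\Delta^k\|=O(\rho)\le1$ and $\|\hat W^k\|\le4$. Hence all the products $\hat J,\hat Q,\hat g,\hat u$ have norm $O(1)$. Since $\phi$ is $1$-Lipschitz, also $\hat h^k-h^k=O(\rho)$.

Let $Y$ be the maximum of $\|D^k(x)z\|$ over all iterations up to $t$, all $(x,k)$, and all test vectors $z$ at $(x,k)$. Telescoping as in (7),
$$\hat Q^{L+1,k}-Q^{L+1,k}=\sum_{j=k}^LJ^{L+1,j}D^j\hat Q^{j,k}+O(\rho).$$
By (a), each row of this difference is $O(Y+\rho)$. Summing the updates (9) therefore shows that, for every vector $w=O(1)$,
$$\Delta^kw=\sum_\beta\mu_\beta\,\beta+O\big(\rho(Y+\rho)\big),\qquad\sum_\beta|\mu_\beta|=O(\rho),\tag{10}$$
where $\beta$ runs over the rows of the *initial* matrices $Q^{L+1,k}(x^{(p)})$.

For $l\in[L]$, multiply (7) for $g$ by $D^l$, insert (10), and use (b). This gives
$$\|D^l(\hat g^l-g^l)\|=O\Big(\rho(Y+\rho)+\sum_{k<l}\|D^k\hat g^k\|\Big).$$
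At a changed gate, $g_i^l$ and $\hat g_i^l$ lie on opposite sides of zero. The left side thus bounds both $\|D^lg^l\|$ and $\|D^l\hat g^l\|$. By induction on $l$, both are $O(\rho(Y+\rho))$. Lemma 5 now yields, for some $C_1=C_1(L)\ge1$,
$$Y\le C_1\frac\rho\theta\,(Y+\rho)+C_1\sqrt\theta.$$
Choose $\gamma=1/(2C_1)$ and absorb $Y/2$ into the left side. We obtain
$$Y=O(\sqrt\theta),\qquad\|D^lg^l\|=O(\theta^{3/2}).\tag{11}$$

**Step 2: the path stays short.** We prove $\rho_t\le\gamma\theta$ for all $t\le T$ by induction, starting from $\rho_0=0$. Suppose it holds for some $t<T$. At each iteration up to $t$, identity (8) for $g$, together with (11) and $\hat h^k-h^k=O(\theta)$, gives
$$\sum_{k=1}^L\hat Q^{L+1,k}\Delta^k\hat h^{k-1}=\hat g^{L+1}-g^{L+1}+O(\theta^{3/2})=r+O(\sqrt c\,\sigma).$$
The last equality uses (6), the bound $\|y\|\le\log m$, and $\theta^{3/2}\le\sigma$.

Let $\Phi_{t'}=\sum_k\|\Delta^k\|_F^2$ at iteration $t'$. For $t'\le t$, expanding the square in (9) gives
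$$\begin{aligned}\Phi_{t'+1}-\Phi_{t'}&\le-2\bar\eta\operatorname{avg}_{t'}\big\langle r,\ r+O(\sqrt c\,\sigma)\big\rangle+O(\bar\eta^2)\operatorname{avg}_{t'}\|r\|^2\\&\le-\bar\eta\operatorname{avg}_{t'}\|r\|^2+O(\bar\eta c\sigma^2).\end{aligned}$$
Here we used $2|\langle r,e\rangle|\le\frac12\|r\|^2+2\|e\|^2$ and $\bar\eta\le1/\log m$. Since $\Phi_0=0\le\Phi_{t+1}$, summation gives $\sum_{t'\le t}\operatorname{avg}_{t'}\|r\|^2=O(Tc\sigma^2)$. By Cauchy–Schwarz,
$$\rho_{t+1}\le\bar\eta\sqrt{cT}\Big(\sum_{t'\le t}\operatorname{avg}_{t'}\|r\|^2\Big)^{1/2}=O(\bar\eta cT\sigma)=O(K\sigma).$$
For $C_*$ large enough, this is at most $\gamma C_*K\sigma=\gamma\theta$. The induction closes, so the conclusions of Step 1 hold throughout training.

**Step 3: the slopes barely move.** By (c) and (11),
$$\|D^ku^k\|\le Y+|\alpha|\,\|D^kg^k\|=O(\sqrt\theta).$$
Identity (8) then gives $\hat u^k-u^k=O(\sqrt\theta)$, and hence $\|D^k\hat u^k\|=O(\sqrt\theta)$. The diagonal entries of $D^k$ lie in $\{0,\pm1\}$. So for any row $z$ of $J^{l,k}$, (a) and (11) give
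$$|z^\top D^k\hat u^k|\le\|D^kz\|\,\|D^k\hat u^k\|=O(\theta).$$
Thus every coordinate of the second sum in (7) is $O(\theta)$. The first sum is $O(\theta)$ because $\|\Delta^k\|=O(\theta)$. With (6), we conclude that
$$\|\hat u^l\|_\infty\le\sigma+O(\theta)=O(K\sigma).$$

Finally, $\hat u^1-u^1=\Delta^1G^0u^0$. Each $\beta$ in (10) has entries in $[-\sigma,\sigma]$ by (6). Since $\theta^{3/2}\le m^{-1/2}=\sigma/\log m$, equations (10) and (11) give
$$\|\hat u^1\|_\infty\le\sigma+O(\theta\sigma+\theta^{3/2})\le2\sigma.\qquad∎$$
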